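\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cC}{\mathcal C}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\title{\textbf{On the Price of Gap-Blindness in a Mesh}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
An agent that sees the order of its arrivals, but not the gaps between them, cannot filter optimally. Xu
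concludes that every agent of a mesh must be \emph{liquid}, and in particular able to read gaps. Peers can tell
one another what they have counted, however, and so recover part of the missing time. We determine how much, up
to constant factors, on every bounded-degree mesh with Poisson arrivals, at every agent, and for every
placement of liquid agents. The least mean-square error with which a gap-blind agent $x$ can time intervals of
length up to $T$ is of order $R_x(T)=(L+T^{-2})^{-1/2}(x,x)$, where $L$ is the Laplacian grounded at the liquid
agents. The lower bound holds for all protocols, whatever their memory and messages. One fixed-gain affine cell
with $O(\log T)$ registers attains it on every graph. The error is of order $T$ for a lone agent and $\log T$
on a line, and it is bounded on a planar grid. A single liquid agent at distance $\rho$ holds it to
$O(\log\rho)$. From this law we derive the optimal risk of tracking a drifting Brownian latent, with sensors of
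any quality placed anywhere. The result is a mesh-level form of the gap-awareness separation, with matching
upper and lower bounds.
\end{abstract}

\section{Introduction}
\label{sec:intro}
A \emph{mesh} is a population of agents that exchange messages at unscheduled times, with no coordinator and no
common clock. Xu~\cite{xu} asks what substrate such agents need in order to track a moving latent. His central
result is a separation. A \emph{gap-blind} estimator, which updates once per arrival and never sees the elapsed
time, is strictly worse than a gap-aware one at any capacity. Applying this to each agent in turn, he concludes
that a mesh must be liquid at every node. He leaves aside both the dynamics of the collective and the question
of what can be attained.

The collective changes the problem. In the single-agent theorem a message is a noisy reading of the latent. In
a mesh a message can also report how many arrivals the sender has seen, and what its own peers reported. A lone
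agent that counts arrivals knows the time $T$ with variance of order $T$. A large population sees many more
arrivals, but their news travels slowly and none carries a date. To know whether gap-awareness is a structural
requirement on a mesh, one must therefore ask: \emph{how much physical time can a network recover from the
order of its events alone?}

We answer with two laws. The first concerns time itself (Thm~\ref{thm:clock}). The optimal mean-square error of
a gap-blind agent $x$ over horizon $T$ is, up to constants,
\[
R_x(T)=\big\langle\delta_x,(L+T^{-2})^{-1/2}\delta_x\big\rangle .
\]
This is an effective resistance in space-time. It follows that a mesh $G$ with no clock anywhere can keep time
forever, with bounded error, if and only if $G\times\mathbb Z$ is transient (Cor.~\ref{cor:geometry}).

The second law concerns tracking (Thm~\ref{thm:track}). Let the latent have drift $v$ and diffusivity $q$, and
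let $P_x(T)$ be the total precision of the sensors within distance $T$ of $x$. The optimal long-run risk at $x$
is, up to constants,
\[
\inf_{T\ge1}\Big\{\,qT+\frac1{T\,P_x(T)}+v^2R_x(T)\Big\}.
\]
An all-liquid mesh obeys the same law without the last term, which is therefore the price of gap-blindness. For
$v>0$ no arrangement of peers removes that price, so the necessity survives collective computation. Its size,
though, depends on the graph. There are tasks on which a lone gap-blind agent loses an arbitrarily large
factor, while the same agent in a planar mesh of gap-blind peers loses only a constant, even if those peers
never observe the latent (\S\ref{sec:cases}).

The lower bound (\S\ref{sec:lower}) moves the events of the mesh in time without changing anything that any
agent sees. The upper bound (\S\ref{sec:upper}) is a multi-timescale cell whose weights depend only on a bound
on the arrival rates. All comparisons are up to constants depending on that bound, so they are consistent with
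the strict inequalities of~\cite{xu}.

\section{Related work}
\label{sec:related}

\paragraph{Time from order.}
What a gap-blind mesh can know is Lamport's happened-before relation~\cite{lamport}. Logical clocks respect
this order but do not estimate duration. Dan, Manohar and Moses~\cite{zigzag} deduce timing without clocks from
hard bounds on message delays; our gaps have no such bounds. The idea that order and counting determine
duration underlies causal set theory~\cite{causet}. Zheng and Lu~\cite{zhenglu} study time estimation from one
centrally observed, ordered record of a system with memory. Population protocols build phase clocks from random
pairwise meetings~\cite{aae}, and on $d$-regular $N$-agent graphs of edge expansion $\beta$ these have skew
$O((d/\beta)\log N)$~\cite{agr}. That guarantee concerns agreement among agents. We know of no earlier result
that identifies the best achievable error against physical time on a general graph.

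\paragraph{Synchronization and coherence.}
When agents have clocks and measure their offsets with noise, the optimal variance is an effective resistance
of $G$, governed by $L^{-1}$~\cite{karp,barooah}. The same operator governs noisy consensus. Bamieh et
al.~\cite{bamieh} show that static local feedback with bounded effort needs three lattice dimensions for
bounded variance, and Tegling et al.~\cite{tegling} find the same limitation for a class of dynamic
controllers. Our law involves $L^{-1/2}$, so two dimensions suffice, and its lower bound assumes nothing about
the form of the protocol. Each level of our cell is a damped second-order consensus, as used in clock
synchronization~\cite{carli} and in accelerated gossip~\cite{even}. Both of those works give the agents access
to elapsed time.

\paragraph{Methods.}
Shifting a configuration while preserving hard constraints is Richthammer's version of the Mermin--Wagner
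argument~\cite{richthammer}, adapted to random surfaces by Mi{\l}o\'s and Peled~\cite{milos}. We use an
infinitesimal shift that preserves causal order, and finish in the manner of the van Trees
inequality~\cite{gill}. The dyadic structure of our cell was suggested by the unpredictable paths of Benjamini,
Pemantle and Peres~\cite{bpp}, used for estimation on grids in~\cite{abbe}. The relay in \S\ref{sec:track} is a
random average process~\cite{ferrari}. The spectral estimate in \S\ref{sec:cases} follows Lyons and Oveis
Gharan~\cite{lyons}.

\section{Setup: the mesh and its resistance}
\label{sec:model}
This section fixes the arrivals, what agents may do with them, and the quantity that appears in both laws.

\begin{definition}[Mesh]
\label{def:mesh}
A \emph{mesh} is a connected graph $G=(V,E)$, finite or countable, with a set $A\subseteq V$ of \emph{liquid}
agents. The other agents are \emph{gap-blind}. Each link $e\in E$ carries a Poisson stream of rate $r_e\ge1$,
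and the rates of the links at any agent sum to at most $D$, where $D\ge1$. Each agent $y$ also has a
\emph{private} Poisson stream $e=\{y\}$ of rate $r_e=1$. The streams are independent and start at time $0$. An
\emph{event} $p=(e,t_p)$ is a point of a stream, and its \emph{participants} are the agents in $e$.
\end{definition}

Throughout, $c$ and $C$ are positive constants that depend only on $D$, and $\asymp$ means equality up to such
constants.

\begin{definition}[Protocol]
\label{def:protocol}
Each agent holds a state in an arbitrary measurable space. At an event, the participants' states are replaced
by a measurable function of those states, of the label $e$, and of the observation made at the event, if any.
If a participant is liquid, the function may also depend on $t_p$. The output of an agent is a function of its
state and, if it is liquid, of the current time. Initial states may contain random seeds. All these functions
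may be designed with full knowledge of the mesh.
\end{definition}

A liquid agent can add up its gaps, which is why we grant it the time. Call a time-ordered sequence of events a
\emph{chain} if consecutive events share a participant. The expected number of chains of length $n$ in $[0,t]$
that end at a given agent is at most
\begin{equation}
\label{eq:chains}
\big(2(D+1)t\big)^n/n!\,.
\end{equation}
Every state therefore depends on finitely many events, and protocols are well defined on infinite graphs.

\begin{definition}[Space-time resistance]
\label{def:R}
Extend each $f\in\ell^2(V\setminus A)$ by zero on $A$. Orient the links, and for $e=(y,y')$ write
$\nabla_ef=f(y)-f(y')=\langle b_e,f\rangle$. The \emph{grounded Laplacian} is defined by
$\langle f,Lf\rangle=\sum_{e\in E}r_e(\nabla_ef)^2$, and $0\le L\le2D$. For $x\notin A$ let $\nu_x$ be the
spectral measure of $L$ at $\delta_x$. For $T\ge1$ set
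\[
R_x(T)=\big\langle\delta_x,(L+T^{-2})^{-1/2}\delta_x\big\rangle
\asymp\int\min(T,\lambda^{-1/2})\,\nu_x(d\lambda).
\]
\end{definition}

The function $R_x(T)$ is continuous and nondecreasing, $R_x(T)/T$ is nonincreasing, and $c\le R_x(T)\le T$. It
is twice the diagonal Green function of $L-\partial_t^2+T^{-2}$ on $G\times\mathbb R$, which explains the name.

\begin{definition}[Latent and risk]
\label{def:latent}
The latent is $s(t)=vt+\sqrt q\,B(t)$, where $v\ge0$, $q>0$, and $B$ is a standard Brownian motion. At each
private event, agent $y$ observes $s(t)+\sigma_y\xi$ with a fresh standard normal $\xi$. Here
$\sigma_y\in(0,\infty]$, the value $\infty$ means that $y$ has no sensor, and at least one agent has a sensor.
Streams, noises, seeds and $B$ are independent. Put $P_x(T)=\sum_{\dist(x,y)\le T}\sigma_y^{-2}$. With
$\hat s(t)$ the output of $x$, the \emph{risk} at $x$ is
\[
\mathcal E_x=\inf_{\text{protocols}}\ \limsup_{t\to\infty}\ \E\big(\hat s(t)-s(t)\big)^2 .
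\]
\end{definition}

This is the Brownian model of~\cite{xu} with a mean velocity added.

\section{The necessity: what event order cannot reveal}
\label{sec:lower}
We use two standard facts about a Poisson process $\mathcal P$ with $\sigma$-finite intensity $dp$
\cite[Thms~4.1, 4.4 and 18.7]{last}. The \emph{Mecke formula} says that
$\E\sum_{p\in\mathcal P}F(p,\mathcal P)=\int\E F(p,\mathcal P\cup\{p\})\,dp$ for $F\ge0$, and likewise for
ordered pairs of distinct points. The \emph{Poincar\'e inequality} says that
$\Var S\le\int\E\big(S(\mathcal P\cup\{p\})-S(\mathcal P)\big)^2dp$ for square-integrable $S$.

For use in \S\ref{sec:track}, the following bound also allows weak readings of the time.

\begin{proposition}[Retiming bound]
\label{prop:lower}
Let $x\notin A$, $T\ge1$ and $R=R_x(T)$. Suppose that the only observations are readings $t_p+\tau_y\xi_p$ at
the private events of finitely many agents $y$, with $T\sum_y\tau_y^{-2}\le1/R$. Let the initial states be
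functions of data independent of the streams and noises. For any protocol, let $\hat t(t)$ be a fixed function
of these data and of the state of $x$ at time $t$. Then for some $t\in[T/4,3T/4]$,
\[
\PP\big(|\hat t(t)-t|\ge c\sqrt R\,\big)\ge\tfrac12 .
\]
\end{proposition}

\begin{proof}
We work with the events in $(0,T)$.

\emph{A profile of low energy.} Let $H=(L+T^{-2})^{1/2}$ and $g(u)=R^{-1}H^{-1}e^{-|u|H}\delta_x$. The spectral
theorem gives $\int_{\mathbb R}\|\dot g\|^2=\int_{\mathbb R}\|Hg\|^2=1/R$. Also $g_x(0)=1$ and
$|\dot g_x|\le1/R$. Put
\[
\varphi_y(t)=\big(1-|2t/T-1|\big)\min\big(1,|g_y(t-T/2)|\big).
\]
Its energy $\int_0^T(\|\dot\varphi\|^2+\langle\varphi,L\varphi\rangle)\,dt$ is at most
$\int(2\|\dot g\|^2+8T^{-2}\|g\|^2+\langle g,Lg\rangle)\le10/R$. Now set $\varphi_y=0$ outside a finite set
$K\subseteq V\setminus A$ containing $x$. Since $L$ is bounded, for large $K$ we have
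\begin{equation}
\label{eq:energy}
\int_0^T\big(\|\dot\varphi\|^2+\langle\varphi,L\varphi\rangle\big)\,dt\le\frac{11}R,
\qquad \varphi_x(t)\ge\tfrac14\quad\text{for }|t-T/2|\le R/4 .
\end{equation}
Each $\varphi_y$ is Lipschitz, takes values in $[0,1]$, and vanishes at $0$ and $T$. For an event $p=(e,t)$ put
$\varphi(p)=\min_{y\in e}\varphi_y(t)$, and let $\dot\varphi(p)$ be its derivative in $t$. Call $p$
\emph{movable} if $e\subseteq K$. Every other event has $\varphi(p)=0$.

\emph{Velocities that preserve order.} Call two events \emph{$a$-adjacent} if they share a participant and
their times differ by less than $a$. Let $\cC_a(p)$ be the connected component of $p$ for this relation, so that
$\cC_a(p)=\{p\}$ for $a\le0$. Fix $\kappa=1/(16(D+1))$. Write $p\sim p'$ for $\kappa$-adjacency, and call
$\cC(p)=\cC_\kappa(p)$ the \emph{cluster} of $p$. The events $\kappa$-adjacent to a given one have total
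intensity at most $1/4$. The cluster of an inserted event is therefore dominated by a Galton--Watson tree with
Poisson$(1/4)$ offspring. Hence clusters are finite, and $\E|\cC(p)|^4\le C$ when $p$, or $p$ and one further
event, is inserted. Define
\[
\beta_p=\frac1\kappa\int_0^\kappa\ \inf_{p'\in\cC_a(p)}\varphi(p')\,da .
\]
Then $0\le\beta_p\le\varphi(p)$, and $\beta_p=\varphi(p)$ if $\cC(p)=\{p\}$. Moreover
\begin{equation}
\label{eq:tangent}
\beta_p=\beta_{p'}\quad\text{whenever $p$ and $p'$ share a participant and }t_p=t_{p'} .
\end{equation}

If one event is moved by at most $\delta$, the new $\cC_a(p)$ lies between the old $\cC_{a-\delta}(p)$ and
$\cC_{a+\delta}(p)$. The infimum above is monotone in $a$. So $\beta_p$ changes by at most the change of
$\varphi$ at the moved event, plus $(\delta/\kappa)\osc_{\cC_{\kappa+\delta}(p)}\varphi$. Thus $\beta_p$ is
Lipschitz in the movable times. Almost surely $\cC_{\kappa+\delta}(p)=\cC(p)$ for small $\delta$, so the
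derivative $\partial\beta_p/\partial t_p$ is determined by $\cC(p)$, and
\begin{equation}
\label{eq:deriv}
|\partial\beta_p/\partial t_p|\le|\dot\varphi(p)|+\kappa^{-1}\osc_{\cC(p)}\varphi .
\end{equation}
Set $S=\sum_p\partial\beta_p/\partial t_p$, summed over movable events. Set $S'=\sum_p\beta_p\xi_p/\tau_y$,
summed over movable events $p$ at which an agent $y$ takes a reading. The variable $|S|$ is at most a fixed
multiple of the number of movable events, so it is square-integrable. The noises are independent of the
streams, so $\E S'=0$ and $\E S'^2\le T\sum_y\tau_y^{-2}\le1/R$.

\emph{Integration by parts.} Condition on the initial data, on the events that are not movable together with
their readings, and on the number of events in each movable stream. The movable times then range over a cube
$(0,T)^m$. Their joint density with their readings $o_p$ is proportional to
$\varrho=\prod_p\exp(-(o_p-t_p)^2/2\tau_y^2)$. Fix the values $o_p$. The hyperplanes $t_p=t_{p'}$, for movable
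$p$ and any $p'$ sharing a participant with it, cut the cube into finitely many convex cells.

Within a cell, every agent takes part in the same events, in the same order, with the same readings. Events
with a liquid participant keep their times. By induction along chains, the states just before any given event
are constant on the cell. In particular $\hat t_p:=\hat t(t_p-)$ is constant on the cell for each private event
$p$ of $x$.

The vector field $(\beta_p)$ is tangent to every face of every cell. This follows from \eqref{eq:tangent},
because $\beta$ vanishes at events that are not movable and at times $0$ and $T$. Apply the divergence theorem
to $F\varrho\beta$ on each cell, and undo the conditioning. We get
\begin{equation}
\label{eq:ibp}
\E\sum_p\beta_p\,\frac{\partial F}{\partial t_p}=-\E\big[F\,(S+S')\big]
\end{equation}
for every measurable $F$ that is Lipschitz on each cell, with $|F|$ and its Lipschitz constants bounded by a
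fixed polynomial in $m$. Taking $F=1$ gives $\E S=0$.

\emph{The variance of $S$.} By \eqref{eq:deriv}, $S$ is a sum over clusters of terms $S(\cC)$ satisfying
\[
|S(\cC)|\le\Gamma(\cC):=\sum_{p\in\cC}|\dot\varphi(p)|+\kappa^{-1}|\cC|\osc_{\cC}\varphi .
\]
The function $\Gamma$ is superadditive on disjoint sets. Inserting an event $p$ merges some clusters into
$\cC(p)$, and so changes $S$ by at most $2\Gamma(\cC(p))$. The Poincar\'e inequality and the Mecke formula give
$\E S^2\le4\,\E\sum_p\Gamma(\cC(p))^2$. A cluster is connected, so $(\osc_\cC\varphi)^2$ is at most $|\cC|$
times the sum of $(\varphi(p)-\varphi(p'))^2$ over its adjacent pairs. Hence
\begin{align*}
\E S^2&\le C\,\E\sum_p|\cC(p)|^2\dot\varphi(p)^2
+C\,\E\sum_{p\sim p'}|\cC(p)|^4\big(\varphi(p)-\varphi(p')\big)^2\\
&\le C\int\dot\varphi(p)^2\,dp+C\iint_{p\sim p'}\big(\varphi(p)-\varphi(p')\big)^2\,dp\,dp',
\end{align*}
using the Mecke formula and the moment bound on clusters. For $p=(e,t)$ we have
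$\dot\varphi(p)^2\le\sum_{y\in e}\dot\varphi_y(t)^2$. If $p'=(e',t')\sim p$ shares the participant $y$, then
\[
\big(\varphi(p)-\varphi(p')\big)^2\le3\big(\nabla_e\varphi(t)\big)^2+3\big(\nabla_{e'}\varphi(t')\big)^2
+3\kappa\int_{|u-t|<\kappa}\dot\varphi_y(u)^2\,du ,
\]
where $\nabla_e=0$ on private streams. The total rate at each agent is at most $D+1$, so \eqref{eq:energy}
yields $\E S^2\le C/R$.

\emph{Conclusion.} Let $\chi(t)=(1-4|t-T/2|/R)_+$, so that $\int\chi=R/4$ and $\int|\dot\chi|=2$. Let $f$ clip
its argument to $[-\delta,\delta]$. Apply \eqref{eq:ibp} to $F=\sum_p\chi(t_p)f(t_p-\hat t_p)$, summed over the
private events of $x$. Since $R\ge c$ we have $\E F^2\le C\delta^2R^2$, so the right side of \eqref{eq:ibp} is
at most $C\delta\sqrt R$. An inserted private event is alone in its cluster with probability at least $7/8$.
It then has $\beta_p\ge1/4$ on the support of $\chi$. By the Mecke formula, the left side is at least
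\[
\frac14\int\chi(t)\Big(\PP\big(|\hat t(t)-t|<\delta\big)-\frac18\Big)dt-2\delta .
\]
The $\chi$-weighted average of $\PP(|\hat t(t)-t|<\delta)$ is therefore at most $1/8+C\delta/\sqrt R$. This is
at most $1/2$ when $\delta=c\sqrt R$, and $\chi$ is supported in $[T/4,3T/4]$.
\end{proof}

\begin{remark}[Why capacity does not enter]
The protocol appears in the proof only through the fact that its states are constant on cells. The bound thus
covers agents that forward their entire histories, and agents that retrain online.
\end{remark}

\section{The cascade: a gap-blind substrate that keeps time}
\label{sec:upper}
The bound is attained by a stack of counters. Each is coupled to the same counter at neighboring agents and
pulled toward the next, slower one.

\begin{definition}[Cascade]
\label{def:cascade}
Fix $J\ge1$ and $\eps\in(0,1]$, and put $\gamma_j=2^{-j}$. A gap-blind agent holds registers $h_0,\dots,h_J$
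and $w_0,\dots,w_{J-1}$, all initially zero. Write $g_j=\gamma_j(h_{j+1}-h_j)$ for $j<J$, and $w_J=g_J=0$
throughout. At a private event, and at a link event with a partner holding $(h',w')$, the agent updates all its
registers simultaneously:
\begin{align*}
\text{private:}\quad&h_j\leftarrow h_j+1+\eps(w_j+g_j),&&w_j\leftarrow w_j-\eps\gamma_jw_j,\\
\text{link:}\quad&h_j\leftarrow h_j+\eps(h_j'-h_j),&&w_j\leftarrow w_j+\eps(h_j'-h_j+w_j'-w_j).
\end{align*}
A liquid partner reports $h_j'=t$ and $w_j'=0$. The \emph{clock} of agent $y$ is $h_0(y,t)$.
\end{definition}

On an eigenmode $\lambda$ of $L$, and in the time $\tau=\eps t$, the drift of the errors $u_j=h_j-t$ is the
scalar system
\begin{equation}
\label{eq:scalar}
\dot u_j=-\lambda u_j+w_j+g_j\quad(j\le J),\qquad
\dot w_j=-\lambda u_j-(\lambda+\gamma_j)w_j,\quad g_j=\gamma_j(u_{j+1}-u_j)\quad(j<J).
\end{equation}
Put $k=\sqrt\lambda$. An \emph{impulse at level $n$} is a solution of \eqref{eq:scalar} in which just one
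initial value is set: either $u_n(0)\in\{1,k\}$ or, if $n<J$, $w_n(0)\in\{k,\gamma_n\}$. The others are zero.
We extend it by zero to $\tau<0$. It leaves the levels $j>n$ at rest.

\begin{lemma}[Impulse responses]
\label{lem:response}
For $\lambda\in[0,2D]$, an impulse at level $n$ satisfies the following, with norms in $L^2(d\tau)$.
\begin{enumerate}
\item[(a)] For $j\le n$, the sum $\|ku_j\|+\|w_j\|+\|g_j\|$ is at most $C2^{(j-n)/2}$ if $n<J$, and at most $C$
if $n=J$.
\item[(b)] If $n=0$ then $\|u_0\|\le C$. If $1\le n<J$ then
$|u_0(\tau)|\le C\gamma_n\tau\,e^{-\gamma_n\tau/2}\min\big(1,\frac1{k\tau}\big)$ for $\tau>0$.
\item[(c)] If $n\ge1$ and $0\le\Delta\le T\le2^n$, then
$\|u_0-u_0(\cdot-\Delta)\|^2\le C\gamma_nT\min(T,1/k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may take $\lambda>0$; the case $\lambda=0$ follows by continuity and Fatou's lemma.

\emph{Transforms.} Take Laplace transforms in a variable $z$, at first on the imaginary axis, and normalize
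$L^2$ norms there so that Plancherel's identity has constant one. Put $\zeta=z+\lambda$ and
$\zeta_j=\zeta+\gamma_j$. Then $\hat u_J=u_J(0)/\zeta$, and for $j<J$,
\[
\hat u_j=\frac{\zeta_j\big(\gamma_j\hat u_{j+1}+u_j(0)\big)+w_j(0)}{\zeta_j^2+\lambda},\qquad
\hat w_j=\frac{-\lambda\big(\gamma_j\hat u_{j+1}+u_j(0)\big)+\zeta_jw_j(0)}{\zeta_j^2+\lambda}.
\]
Define
\[
\rho_j=\tfrac12\big(|\zeta_j+\ii k|^{-1}+|\zeta_j-\ii k|^{-1}\big)\quad(j<J),\qquad\rho_J=|\zeta|^{-1},
\qquad\Pi_{jn}=\prod_{l=j}^{n-1}\gamma_l\rho_l .
\]
By partial fractions, and because $\gamma_j\le|\zeta_j|$, each of $|\zeta_j|$, $k$ and $\gamma_j$ is at most
$\rho_j|\zeta_j^2+\lambda|$. Also $|z|\rho_n\le|\zeta|\rho_n\le1+k\rho_n$. For $j<n$ we have
$\hat g_j=\zeta\hat u_j-\hat w_j$. Therefore
\begin{equation}
\label{eq:major}
|\hat u_j|\le C\,\Pi_{jn}\rho_n\quad(j\le n),\qquad
|\hat w_j|+|\hat g_j|\le C\,\Pi_{jn}(1+k\rho_n)\quad(j<n),
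\end{equation}
and $|\hat w_n|+|\hat g_n|\le C(k+\gamma_n)\rho_n$ if $n<J$. Direct integration gives
$\|\rho_j\|\le(\gamma_j+\lambda)^{-1/2}$ for $j<J$, and $\|\rho_J\|\le1/k$.

One of $\zeta_l\pm\ii k$ has imaginary part of size at least $k$. Hence
\begin{equation}
\label{eq:half}
\gamma_l\rho_l\le\tfrac12\big(1+\min(1,\gamma_l/k)\big).
\end{equation}
The ratios $\gamma_l/k$ that are at most $1$ sum to at most $2$. So, up to a total factor $e^2$, each level
with $\gamma_l\le k$ halves the product. This gives
\begin{equation}
\label{eq:product}
\Pi_{jn}\le\min\Big(1,\frac{C\gamma_n}{\min(\gamma_j,k)}\Big),\qquad\text{and in particular}\quad
\Pi_{0n}\le C\pi_n,\quad\pi_n:=\min(1,\gamma_n/k).
\end{equation}

\emph{Part (a).} The case $j=n$ follows from the bounds on $\|\rho_n\|$. Let $j<n$. Then
$\|\Pi_{jn}\|\le\|\gamma_{n-1}\rho_{n-1}\|\le\sqrt{2\gamma_n}$. If $n<J$, then \eqref{eq:product} bounds
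$\|k\Pi_{jn}\rho_n\|$ by $C\gamma_n/\gamma_j$ when $k\ge\gamma_j$, and by $C\sqrt{\gamma_n}$ when $k<\gamma_j$.
If $n=J$, that norm is at most $1$. Now apply \eqref{eq:major}.

\emph{Part (b).} For $n=0$ use $\|\rho_0\|\le1$. Let $1\le n<J$. The function $u_n$ is
$e^{-(\gamma_n+\lambda)\tau}$ times one of $\cos k\tau$, $k\cos k\tau$, $\sin k\tau$ and
$\gamma_nk^{-1}\sin k\tau$, so $|u_n|\le C$. For $l<n$, $u_l$ is the convolution of $u_{l+1}$ with
$\gamma_le^{-(\gamma_l+\lambda)\tau}\cos k\tau$. This kernel is bounded by $\gamma_l$ and has $L^1$ norm at
most $1$. Hence $|u_0(\tau)|\le C\gamma_n\tau$.

For a second bound, invert the transform along the line $\operatorname{Re}z=-\gamma_n/2$, which lies to the
right of all its poles. On this line $\operatorname{Re}\zeta_l\ge\gamma_l(1-2^{l-n-1})$ for $l\le n$. So
\eqref{eq:half} holds with an extra factor $(1-2^{l-n-1})^{-1}$, and the product of these factors is bounded.
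The bounds $|\hat u_0|\le C\Pi_{0n}\rho_n$ and $\|\rho_l\|\le\gamma_l^{-1/2}$ also hold on this line. By
Cauchy--Schwarz,
\[
|u_0(\tau)|\le Ce^{-\gamma_n\tau/2}\,\pi_{n-1}\,\gamma_{n-1}\|\rho_{n-1}\|\,\|\rho_n\|
\le Ce^{-\gamma_n\tau/2}\pi_n .
\]
If $\gamma_n\tau\le1$, the smaller of the two bounds gives (b). If $\gamma_n\tau>1$, use the second bound and
$\pi_n\le\gamma_n\tau\min(1,1/(k\tau))$.

\emph{Part (c).} Taking the difference multiplies $\hat u_0$ by a factor of modulus at most $\min(2,|z|T)$. We
have $\min(2,|z|T)\rho_n\le T+\min(2,kT)\rho_n$, and the second term can be dropped when $n=J$. By
\eqref{eq:product}, $\|\Pi_{0n}\|\le C\pi_n\gamma_n^{1/2}$, and $\|\Pi_{0n}\rho_n\|\le C\pi_n\gamma_n^{-1/2}$
if $n<J$. Since $\gamma_nT\le1$, the norm in question is at most
\[
C\pi_n\big(T\gamma_n^{1/2}+\min(1,kT)\gamma_n^{-1/2}\big)\le C\gamma_n^{1/2}\min(T,1/k).
\]
Squaring gives (c).
\end{proof}

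The cascade follows \eqref{eq:scalar} only on average. Its corrections are applied at random times, and so
inject noise of their own. The next proof shows that this feedback is stable, uniformly in the graph and in the
number of levels.

\begin{proposition}[The cascade attains the bound]
\label{prop:upper}
There is $\eps=\eps(D)$ such that for every mesh, every $x\notin A$, all $J\ge1$ and $1\le T\le2^J$, all
$t_0\ge0$ and all $0\le t\le T$,
\[
\E\big(h_0(x,t_0+t)-h_0(x,t_0)-t\big)^2\le C\,R_x(T).
\]
\end{proposition}

\begin{proof}
\emph{The noise channels.} Let $M_e$ be the compensated counting process of stream $e$. The vector $(u_j,w_j)$
of errors starts at zero. Its drift is $\eps$ times the right side of \eqref{eq:scalar}, with $L$ in place of
$\lambda$. Its martingale part at level $n$ consists of four \emph{channels}, with integrands evaluated just
before each event:
\[
\begin{array}{lll}
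\text{into }u_n:&\sum_{y\notin A}\big(1+\eps(w_n+g_n)(y)\big)\,\delta_y\,dM_{\{y\}},
&\quad-\sum_{e\in E}\big(\eps\nabla_eu_n\big)\,b_e\,dM_e,\\[4pt]
\text{into }w_n:&-\sum_{y\notin A}\big(\eps w_n(y)\big)\,\gamma_n\delta_y\,dM_{\{y\}},
&\quad-\sum_{e\in E}\big(\eps\nabla_e(u_n+w_n)\big)\,b_e\,dM_e .
\end{array}
\]
The second row is absent for $n=J$. Call the scalar factors in parentheses the \emph{amplitudes}.

Fix a finite time horizon. Let $\bar m$ be the supremum of the $L^2(\PP)$ norms of $\nabla_eu_j$, $w_j(y)$ and
$g_j(y)$ over all levels, links, agents and times up to that horizon. Registers grow at most exponentially in
the length of the longest chain ending at the agent. By \eqref{eq:chains} their second moments are therefore
bounded uniformly over agents, and $\bar m<\infty$. Each amplitude has $L^2(\PP)$ norm at most
$\bar a=1+3\eps\bar m$.

Let $O$ be one of $u_j,w_j,g_j$, and let $f$ be finitely supported. Variation of constants writes
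$\langle f,O(t)\rangle$ as a sum of stochastic integrals, one for each channel. This is valid on infinite
graphs too, because the drift operator and its adjoint are bounded on $\ell^1$ and the second moments are
uniformly bounded. For any vector $f'$ we have
\[
\sum_y\langle f',\delta_y\rangle^2=\|f'\|^2,\qquad\sum_{e\in E}r_e\langle f',b_e\rangle^2=\|L^{1/2}f'\|^2 .
\]
The four channels thus correspond to the impulses $u_n(0)=1$, $u_n(0)=k$, $w_n(0)=\gamma_n$ and $w_n(0)=k$, in
the order displayed. Let $\psi_\alpha(\tau,\lambda)$ be the value of $O$ in the impulse of channel $\alpha$.
Apply the It\^o isometry, and then Minkowski's inequality over channels at each fixed time. The contribution
$X$ of any set $\mathcal A$ of channels to $\langle f,O(t)\rangle$ satisfies
\begin{equation}
\label{eq:ito}
\E X^2\le\frac{\bar a^2}\eps\int_0^\infty\Big(\sum_{\alpha\in\mathcal A}\|\psi_\alpha(\tau,L)f\|\Big)^2d\tau
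\le\frac{\bar a^2}\eps\Big(\sum_{\alpha\in\mathcal A}
\Big[\int\|\psi_\alpha(\cdot,\lambda)\|^2\,\nu_f(d\lambda)\Big]^{1/2}\Big)^2,
\end{equation}
where $\nu_f$ is the spectral measure of $L$ at $f$. The same bounds hold for an increment of
$\langle f,O\rangle$ over an interval of length $t$, with $\psi_\alpha(\tau)$ replaced by
$\psi_\alpha(\tau)-\psi_\alpha(\tau-\eps t)$.

\emph{Stability.} Since $r_e\ge1$, we have $\langle b_e,f'\rangle^2\le\langle f',Lf'\rangle$ for all $f'$.
Taking $f'=(L+\eta)^{-1}b_e$ and letting $\eta\downarrow0$ shows that $\int\lambda^{-1}\nu_{b_e}(d\lambda)\le1$.
Apply \eqref{eq:ito} to $u_j$ with $f=b_e$, and to $w_j$ and $g_j$ with $f=\delta_y$. The bounds of
Lemma~\ref{lem:response}(a) are summable over $n\ge j$. Hence
\[
\bar m\le C_0\,\eps^{-1/2}(1+3\eps\bar m),
\]
where $C_0$ depends only on $D$. Fix $\eps$ with $6C_0\sqrt\eps\le1$. Then $\bar m\le2C_0\eps^{-1/2}$ and
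$\bar a\le2$, whatever the horizon.

\emph{The clock.} Now take $O=u_0$ and $f=\delta_x$, and let $n_0=\max(1,\lceil\log_2T\rceil)\le J$. For the
levels below $n_0$, we bound their contributions to $u_0(x,t_0)$ and $u_0(x,t_0+t)$ separately. Level $0$
contributes variance at most $C\le C'R_x(T)$, by Lemma~\ref{lem:response}(b). For $1\le n<n_0$ we have
$\gamma_n>1/T$, so $\sum_{1\le n<n_0}\gamma_n\tau e^{-\gamma_n\tau/2}\le Ce^{-\tau/4T}$. By
Lemma~\ref{lem:response}(b) and the first bound in \eqref{eq:ito}, these levels contribute at most
\[
C\iint e^{-\tau/2T}\min\Big(1,\frac1{\lambda\tau^2}\Big)\,d\tau\,\nu_x(d\lambda)
\le C\int\min(T,\lambda^{-1/2})\,\nu_x(d\lambda)\le CR_x(T).
\]
For the levels $n\ge n_0$ we use the increment form of \eqref{eq:ito} and Lemma~\ref{lem:response}(c). They
contribute at most $C\big(\sum_{n\ge n_0}\sqrt{\gamma_nT}\big)^2R_x(T)\le CR_x(T)$.
\end{proof}

\begin{theorem}[The clock law]
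\label{thm:clock}
Consider any mesh without observations, any gap-blind agent $x$, any $T\ge1$ and any $t_0\ge0$. Let $\hat t(t)$
denote the output of $x$. Then
\[
\inf_{\mathrm{protocols}}\ \sup_{0\le t\le T}\ \E\big(\hat t(t_0+t)-\hat t(t_0)-t\big)^2\ \asymp\ R_x(T).
\]
The cascade with $2J+1$ registers attains this order simultaneously for all meshes with rate bound $D$, all
gap-blind $x$, all $t_0$ and all $T\le2^J$.
\end{theorem}

\begin{proof}
The upper bound is Prop.~\ref{prop:upper}. For the lower bound, apply Prop.~\ref{prop:lower} to the streams
after $t_0$, taking the whole history up to $t_0$ as initial data.
\end{proof}

\begin{remark}[Plain averaging falls short]
The top register $h_J$ simply counts and averages. By the It\^o isometry, the private streams alone give it
variance $\int_0^t\langle\delta_x,e^{-2\eps uL}\delta_x\rangle\,du$. With $A=\emptyset$ this is of order
$\sqrt t$ on $\mathbb Z$ and $\log t$ on $\mathbb Z^2$. The optimal orders are $\log t$ and $1$.
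\end{remark}

\section{The separation at the level of the mesh}
\label{sec:track}
To track the latent, $x$ must collect observations from distant sensors. They travel for a random time that no
one on the route can measure, and the latent drifts meanwhile. We first show that, after averaging, a route of
length $T$ costs only $O(v^2)$ in timing error. Write $K_T(u)=T^{-1}e^{-u/T}\mathbf 1_{u\ge0}$, and take all
processes to vanish before time $0$.

Consider a path $y_0,\dots,y_n$ from a sensor of noise $\sigma$, with $n\le T$ and $T\ge1$. Let stream $0$ be
the private stream of $y_0$, and let stream $i\ge1$ be that of the link $\{y_{i-1},y_i\}$. Write $r_i$ for their
rates and $\ell_i=\sum_{l\le i}2/r_l$. In the \emph{relay}, agent $y_i$ holds a register $m_i$, initially
$-v\ell_i$. At each event of stream $i$ it sets $m_i\leftarrow(m_i+m_{i-1})/2$, where $m_{-1}$ is the fresh
observation. The relay's output is $m_n+v\ell_n$.

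\begin{lemma}[Gap-blind relay]
\label{lem:relay}
If the observations are $vt+\sigma\xi$, the error $e_n=m_n+v\ell_n-vt$ satisfies, at all times,
\[
\E e_n^2\le C(\sigma^2+v^2T),\qquad\E(K_T*e_n)^2\le C(\sigma^2/T+v^2).
\]
\end{lemma}

\begin{proof}
Put $e_i=m_i+v\ell_i-vt$, $e_{-1}=\sigma\xi$, and $a_i=m_{i-1}-m_i=e_{i-1}-e_i+2v/r_i$. Then
$de_i=\frac{r_i}2(e_{i-1}-e_i)\,dt+dM_i$, with $e_{-1}$ read as $0$ in the drift. The $M_i$ are orthogonal
martingales with variance rates $r_i\E a_i^2/4$. Hence $\E e_i=0$, and
$\E a_i^2=\E(e_{i-1}-e_i)^2+4v^2/r_i^2$. Computing the second moment gives
\begin{equation}
\label{eq:telescope}
\frac1{r_i}\frac d{dt}\E e_i^2=\frac12\big(\E e_{i-1}^2-\E e_i^2\big)-\frac14\E a_i^2+\frac{2v^2}{r_i^2}.
\end{equation}
Induction on $i$ yields $\E e_i^2\le\sigma^2+4v^2(i+1)$, which is the first claim. Now sum \eqref{eq:telescope}
over $i$ and integrate over an interval $I$ of length at most $T$. The first term on the right telescopes, so
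\begin{equation}
\label{eq:window}
\int_I\sum_i\E a_i^2\,dt\le CT(\sigma^2+v^2T).
\end{equation}

The kernel from $dM_i$ to $e_n$ is $2/r_i$ times the density of $X_i$, a sum of independent exponential
variables with rates $r_i/2,\dots,r_n/2$. We have $\E e^{X_i/4T}\le(1-1/(2T))^{-(T+1)}\le C$. So the kernel
from $dM_i$ to $K_T*e_n$ is $(2/r_i)\,\E K_T(u-X_i)\le CT^{-1}e^{-u/4T}$. By the It\^o isometry,
\[
\E(K_T*e_n)(t)^2\le CT^{-2}\int_0^te^{-u/2T}\sum_i\E a_i(t-u)^2\,du .
\]
Split the integral into intervals of length $T$ and apply \eqref{eq:window}.
\end{proof}

\begin{theorem}[The tracking law]
\label{thm:track}
Adopt Def.~\ref{def:latent}, on any mesh and with any sensors. At every gap-blind agent $x$,
\[
\mathcal E_x\ \asymp\ \inf_{T\ge1}\Big\{\,qT+\frac1{T\,P_x(T)}+v^2R_x(T)\Big\}.
\]
For each $T$, the expression in braces is attained up to a constant factor by a protocol in which gap-blind
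agents hold $O(\log2T)$ real registers and make affine updates with fixed coefficients. If every agent is
liquid, the formula holds with $R_x$ replaced by $0$.
\end{theorem}

\begin{proof}
Write $\Lambda(T)=qT+v^2R_x(T)$. It is increasing, $\Lambda(T)/T$ is nonincreasing, and $\Lambda(T)\ge cv^2$
when $x$ is gap-blind. In this proof $\|\cdot\|$ is the $L^2(\PP)$ norm.

\emph{Upper bound: collecting the observations.} Fix $T$ with $P=P_x(T)>0$, and a shortest-path tree rooted at
$x$. Run a relay along the tree from every sensor $y$ within distance $T$. Let $Y(t)$ be the average of their
outputs with weights $\sigma_y^{-2}/P$. Relays that share a link undergo the same linear update there, so their
registers can be stored as one weighted sum. Each agent thus needs at most $D+1$ relay registers.

By linearity, the error $Z=Y-s$ is the sum of a drift part, a noise part and a Brownian part. For the drift
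part, apply Lemma~\ref{lem:relay} with $\sigma=0$ and average over sensors. For the noise part, apply it with
$v=0$; different sensors contribute uncorrelated errors, and $\sum_y(\sigma_y^{-2}/P)^2\sigma_y^2=1/P$. In the
Brownian part, each relay outputs a convex combination of earlier values of $\sqrt qB$, including $B(0)=0$. The
weights are independent of $B$. Their expected mean age is at most $\ell_n\le4T$, because on input $t$ a relay
started at $-\ell_i$ has $\E m_n=t-\ell_n$, and one started at $0$ is larger. By Jensen's inequality the
Brownian part has second moment at most $4qT$. Altogether,
\begin{equation}
\label{eq:Z}
\|Z\|^2\le C\Big(qT+v^2T+\frac1P\Big),\qquad\|K_T*Z\|^2\le C\Big(qT+v^2+\frac1{TP}\Big).
\end{equation}

\emph{Upper bound: adding the clock.} Run also the cascade with $J=\max(1,\lceil\log_2T\rceil)$. Agent $x$
holds one more register $b$, initially zero, and outputs $\hat s=b+vh_0$. At its private events it sets
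$b\leftarrow b+(Y-\hat s)/T$, using the values just before the event. Put $e=\hat s-s$ and
$U=v(h_0-t)-\sqrt qB$. Then $de=dU+T^{-1}(Z-e)(dt+dM_{\{x\}})$, and therefore
\begin{align*}
e(t)={}&e^{-t/T}U(t)+\int_0^tK_T(u)\big(U(t)-U(t-u)\big)\,du\\
&+(K_T*Z)(t)+\int_0^tK_T(t-u)\,(Z-e)(u-)\,dM_{\{x\}}(u).
\end{align*}
Prop.~\ref{prop:upper} and the triangle inequality give $\|U(t)-U(t-u)\|\le C(1+u/T)\Lambda(T)^{1/2}$. As
$U(0)=0$, the first line has norm at most $C\Lambda(T)^{1/2}$. Taking suprema over a bounded time interval, on
which they are finite, we obtain
\[
\sup\|e\|\le C\Lambda(T)^{1/2}+\sup\|K_T*Z\|+(2T)^{-1/2}\big(\sup\|Z\|+\sup\|e\|\big).
\]
Since $T\ge1$, \eqref{eq:Z} gives $\|e(t)\|^2\le C(\Lambda(T)+1/(TP))$ for all $t$. If every agent is liquid,
the sensors subtract $vt$, the mesh runs this protocol with $v=0$, and $x$ adds $vt$ back.

\emph{Lower bound: the scale.} Let $T_*$ be the least $T\ge1$ with $TP_x(T)\Lambda(T)\ge1$. It exists because
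$P_x$ is right-continuous and eventually positive. The infimum in the theorem is at most $2\Lambda(T_*)$, so it
suffices to show $\mathcal E_x\ge c\Lambda(T_*)$. Put $a=48D$ and $\theta=1/(2a)$.

Suppose first that $T_*\le1/\theta$. With probability at least $e^{-D-1}$, agent $x$ has no event in $[t,t+1]$.
If $x$ is gap-blind, its output is then unchanged, while the independent increment of $s$ has second moment
$q+v^2$. Hence $\mathcal E_x\ge c(q+v^2)\ge c'\Lambda(T_*)$. In the all-liquid case the output at $t+1$ is then
independent of that increment, and $\mathcal E_x\ge cq\ge c'\Lambda(T_*)$.

Now suppose that $T:=\theta T_*>1$. Since $aT<T_*$, the minimality of $T_*$ gives
$T_*P_x(aT)\Lambda(T_*)\le1$. Hence
\begin{equation}
\label{eq:weak}
T\,P_x(aT)\,\Lambda(T)\le\theta .
\end{equation}

\emph{Lower bound: removing the Brownian signal.} Fix a protocol and a time $t_0$. We alter the observations in
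$(t_0,t_0+T]$ in two steps. First, replace by $0$ all those made farther than $aT$ from $x$. This affects $x$
within the window only if $n=\lfloor aT\rfloor+1$ links fire in order along a path to $x$. That has probability
at most $(DT)^n/n!\le(eD/a)^n\le1/16$.

Second, in the remaining observations replace $s(t_0+t)$ by $s(t_0)+vt$. Given the streams and $B$, this shifts
the means of independent Gaussian variables. The relative entropy between the two joint laws is
$qT^2P_x(aT)/4\le\theta/4$, by \eqref{eq:weak}. By Pinsker's inequality their total variation distance is at
most $\sqrt{\theta/8}\le1/16$.

In the altered experiment, the error at time $t_0+t$ is a sum of two independent terms,
\[
\big[\hat s(t_0+t)-s(t_0)-vt\big]-\sqrt q\,\big[B(t_0+t)-B(t_0)\big].
\]
If $qT\ge\Lambda(T)/2$, take $t=T$. Whatever the first term is, the Gaussian term makes the error at least
$c\Lambda(T)^{1/2}$ in size with probability at least $1/2$.

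Otherwise $v^2R_x(T)>\Lambda(T)/2$. We apply Prop.~\ref{prop:lower}, with the history up to $t_0$ as initial
data and with $s(t_0)$ given to every agent. The observations are then readings of the time with noise
$\tau_y=\sigma_y/v$, and \eqref{eq:weak} gives $T\sum_y\tau_y^{-2}\le1/R_x(T)$. So for some $t\le T$ the first
term has size at least $cvR_x(T)^{1/2}$ with probability at least $1/2$. The second term has the same sign with
conditional probability $1/2$.

In both cases the altered error has size at least $c\Lambda(T)^{1/2}$ with probability at least $1/4$. The true
error therefore has that size with probability at least $1/8$. As $t_0$ was arbitrary,
$\mathcal E_x\ge c\Lambda(T)\ge c\theta\Lambda(T_*)$.
\end{proof}

\begin{remark}[What remains of the per-agent necessity]
Since $R_x\ge c$, every gap-blind agent has risk at least $cv^2$, even if all its peers are liquid. The
all-liquid risk tends to $0$ with $q$. In this sense the conclusion of~\cite{xu} holds against arbitrary
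collective protocols. On the other hand $R_x(T)\le T$, so when $v^2\le q$ gap-blindness costs at most a
constant factor on every mesh. Between these regimes the answer depends on the graph.
\end{remark}

\section{Verification: the laws on particular meshes}
\label{sec:cases}
The resistance can be estimated from coarse features of the graph.

\begin{corollary}[Which meshes keep time]
\label{cor:geometry}
Let $x$ be a gap-blind agent in a mesh of $N\le\infty$ agents.
\begin{enumerate}
\item[(a)] $R_x(T)\le C(T/N+\log2T)$. If $A=\emptyset$ then $R_x(T)\ge T/N$.
\item[(b)] If a liquid agent lies at distance $\rho$ from $x$, then $R_x(T)\le C\log2\rho$ for all $T$.
\item[(c)] Let $A=\emptyset$, with no observations. Some protocol has $\sup_{t\ge0}\E(\hat t(t)-t)^2<\infty$ at
$x$ if and only if $G\times\mathbb Z$ is transient. This holds whenever the balls around $x$ grow at least like
$\rho^\alpha$ for some $\alpha>1$.
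\end{enumerate}
\end{corollary}

\begin{proof}
Let $f$ be the normalized projection of $\delta_x$ onto the spectrum in $[0,\lambda]$, when that projection is
nonzero. Then $f(x)^2=\nu_x([0,\lambda])$, and $(f(x)-f(y))^2\le\lambda\dist(x,y)$ by Cauchy--Schwarz along a
shortest path. Let $N_\rho\ge\min(N,\rho)$ be the size of the ball of radius $\rho$ around $x$. That ball
contains a point with $f(y)^2\le1/N_\rho$. Hence
\[
\nu_x([0,\lambda])\le2/N_\rho+2\rho\lambda,\qquad\text{while}\qquad
R_x(T)\le1+\int_1^T\nu_x([0,u^{-2}])\,du .
\]
Taking $\rho=u$ gives the upper bound in (a). The lower bound follows from $\nu_x(\{0\})=1/N$. For (b), use the
same estimate for $u\le\rho$. For $u>\rho$ use $\nu_x([0,\lambda])\le\rho\lambda$, which holds because $f$
vanishes on $A$.

For (c), Prop.~\ref{prop:lower} shows that $R_x(\infty)<\infty$ is necessary. For sufficiency, run the cascade
with $J=\infty$. One event passes information down by at most one level. So this clock agrees at time $t$ with
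the $J$-level clock once $J$ exceeds the length of the longest chain ending at $x$. Fatou's lemma and
Prop.~\ref{prop:upper} then bound its error by $CR_x(\infty)$. With
$p_t=\langle\delta_x,e^{-tL}\delta_x\rangle$ we have $R_x(\infty)=\pi^{-1/2}\int_0^\infty t^{-1/2}p_t\,dt$. The
return probability on $\mathbb Z$ is of order $(1+t)^{-1/2}$, so this integral is finite exactly when the Green
function of $G\times\mathbb Z$ is. Finally, under the growth condition, the choice $\rho=u^{2/(1+\alpha)}$
gives $\nu_x([0,u^{-2}])=O(u^{-2\alpha/(1+\alpha)})$, which is integrable at infinity.
\end{proof}

On $\mathbb Z^d$ with unit rates and $A=\emptyset$, the Fourier transform shows that $R_x(T)$ is of order
$\int_{[-\pi,\pi]^d}(|\omega|^2+T^{-2})^{-1/2}d\omega$. So the logarithm in (a) is attained on the line.
Table~\ref{tab:cases} evaluates both laws on one task. Agent $x$ holds the only sensor, so its peers add no
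information about the latent, and every improvement in the table comes from timing.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Mesh & Clock error over horizon $T$ & Tracking risk $\mathcal E_x$\\
\midrule
One gap-blind agent & $T$ & $\sigma$\\
Gap-blind line $\mathbb Z$ & $\log2T$ & $\log\sigma$\\
Gap-blind grid $\mathbb Z^d$, $d\ge2$ & $1$ & $1$\\
Any mesh with a liquid agent at distance $\rho$ & $O(\log2\rho)$ & $O(\log2\rho)$\\
All agents liquid & $0$ & $1$\\
\bottomrule
\end{tabular}
\caption{Optimal orders given by Thms~\ref{thm:clock} and~\ref{thm:track}. The tracking task has a single
sensor at $x$ with noise $\sigma\ge2$, drift $v=1$ and diffusivity $q=\sigma^{-2}$.}
\label{tab:cases}
\end{table}

\section{Limitations and future directions}
\label{sec:open}
\paragraph{Assumptions.} Arrivals are Poisson, exchanges are instantaneous and two-way, and the rates are
bounded above and below. The common private rate supplies the unit of time. Some such calibration is needed,
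since rescaling all rates leaves the law of the event order unchanged. The cascade needs no knowledge of the
graph. The tracker of Thm~\ref{thm:track} is designed for a given agent, graph and set of parameters.

\paragraph{What is not claimed.} The laws hold up to constants depending on $D$, and they do not identify the
exact Bayes risk. Errors are measured at deterministic times, whereas~\cite{xu} measures them just after an
arrival. We treat only the elapsed-gap property of a liquid substrate, and not the adaptive timescale that a
change-point latent requires. Registers hold real numbers. The protocol that keeps time forever in
Cor.~\ref{cor:geometry}(c) has infinitely many levels, although $\lceil\log_2T\rceil$ suffice up to any horizon
$T\ge2$.

\paragraph{Future directions.} The leading constant on the line is open. So is the form of the law under
message delays, or under bursty arrivals with heavy-tailed gaps. A further question is how to place a limited
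number of liquid agents. Thm~\ref{thm:clock} reduces this, up to constants, to choosing where to ground $L$ so
that the diagonal of $L^{-1/2}$ is small.

\section{Conclusion}
A mesh of gap-blind agents can recover much of the time that each agent lacks, and a space-time resistance
measures what remains unknown. No protocol improves on that resistance by more than a constant factor, and a
fixed-gain cascade of counters attains it on every graph. In tracking a drifting latent, it enters the optimal
risk multiplied by the square of the drift. The resulting formula says, for each agent of each mesh, how much
is lost by doing without a liquid substrate.

\end{document}
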